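# Modeling Sparse Graphs with Mass-Preserving Exponential Families: Hubs or Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential random graph models describe clustering through the number of shared partners of each edge, and kernel or tapering terms are added to hold these statistics near their observed values. We determine what such models generate when the average degree is bounded. We compute, to leading logarithmic order and with no restriction on the degrees, the number of graphs with given shared-partner counts. This gives an explicit threshold on the degree penalty that does not depend on the kernel. Below the threshold, a positive fraction of the triangles condenses on vertices of polynomially large degree. Above it, the graph is locally a tree of cliques. In particular, suppose a model has no degree penalty and a positive fraction of its edges have one shared partner. It is then non-degenerate exactly when almost no edge has three or more.

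## 1 Introduction

Fitting a distribution over graphs to one observed network is a basic task in statistics and the social sciences. Observed networks are usually sparse and clustered: the numbers of edges and of triangles are both proportional to the number of vertices. *Exponential random graph models* (ERGMs; Frank and Strauss, 1986) match chosen statistics in expectation, but their samples may look nothing like the data. This failure is called *degeneracy* (Handcock, 2003).

There are two main remedies. One replaces the triangle count by a bounded function of the number of shared partners of each edge (Snijders et al., 2006; Hunter and Handcock, 2006). The other adds a nonlinear term that holds the statistics near their observed values, as in the *mass-preserving* ERGM of Yuan, Kirshner and Givan (2012) and the later tapered ERGM (Fellows and Handcock, 2017; Blackburn and Handcock, 2023). We ask whether these remedies, separately or together, produce sparse graphs whose triangles are spread through the network.

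For dense graphs, Chatterjee and Diaconis (2013) computed the limiting normalizing constant and showed that many ERGMs resemble Erdős–Rényi graphs. Cook and Dembo (2022) treated sparser graphs with polynomially growing degrees. At bounded average degree, the general theory covers degree statistics (Mukherjee, 2020) and locally tree-like graphs (Bordenave and Caputo, 2015). For triangles, a sparse Erdős–Rényi graph conditioned to have many of them places them in a near-clique (Chakraborty et al., 2021; Ganguly et al., 2024).

The closest work to ours is that of van der Hoorn, Lippner and Mossel (2022). They showed that a typical regular graph with linearly many triangles consists of disjoint cliques and an almost triangle-free part. We borrow their idea of counting graphs by revealing edges along a random order of the vertices. To our knowledge, neither the normalizing constant nor the typical structure was known for general shared-partner statistics.

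We contribute a formula for this normalizing constant, a structure theorem valid for every kernel, and a sharp criterion for degeneracy. Section 2 reviews ERGMs. Section 3 defines a family containing both remedies and states the main theorems. Section 4 applies them to mass-preserving ERGMs, and Section 5 discusses their limits.

## 2 Exponential Random Graph Models

Let $G$ be a simple graph on $\{1,\dots,n\}$ with degrees $d_v$ and $e(G)$ edges. The *type* $t_e$ of an edge $e$ is the number of common neighbors (shared partners) of its endpoints. Let $m_t(G)$ be the number of edges of type $t$, and let $\mathbf m(G)=(m_0(G),m_1(G),\dots)$.

An ERGM has the form $P(G)\propto\exp\langle\boldsymbol\beta,\mathbf s(G)\rangle$. The usual clustering statistics are
$$S_\psi(G)=\sum_e\psi(t_e)=\sum_t\psi(t)\,m_t(G).$$
The choice $\psi(t)=t/3$ counts triangles. The choice $\psi(t)=e^\alpha(1-(1-e^{-\alpha})^t)$, with $\alpha>0$, is the geometrically weighted edgewise shared partner statistic (GWESP). The mass-preserving ERGM adds to the exponent a multiple of a kernel centered at the observed statistics. The tapered ERGM adds a negative quadratic.

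These terms control the totals, but not where in the graph the edges and triangles lie. We therefore call a sequence of random graphs *non-degenerate* if, for every $k_n=o(n)$, the largest number of edges and triangles meeting a set of $k_n$ vertices is $o_p(n)$. Graphs whose squared degrees are uniformly integrable have this property.

## 3 Shared-Partner Exponential Family

### 3.1 Motivation

Consider two ways to build a graph with $m=\Theta(n)$ edges, all of type $t$.

The first is to scatter cliques $K_{t+2}$ over the vertices. Each clique has $\binom{t+2}2$ edges and contributes a factor of about $n^{t+1}$ to the number of graphs. This gives about $n^{2m/(t+2)}$ graphs.

The second is to take a $t$-regular bipartite graph and join $t$ new vertices, the *hubs*, to all of its vertices. We call the result a *cone*, the bipartite edges its *base*, and the other edges its *spokes*. A third of the edges are in the base, and each of those contributes a factor of about $n$. This gives about $n^{m/3}$ graphs.

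For $t\ge5$ the cones far outnumber the clique graphs, and no kernel on $\mathbf m(G)$ can tell the two apart. We will show that mixtures of these two constructions are optimal for general type distributions.

### 3.2 Formulation

A *shared-partner model* is a sequence of distributions
$$P_n(G)\propto F_n(\mathbf m(G))\,e^{-\Phi(G)},\qquad \Phi(G)=\sum_v\varphi(d_v).\tag{1}$$
The functions $F_n\ge0$ are arbitrary. They may contain any shared-partner statistics, coefficients, kernels and bandwidths, all depending on $n$ and on the observed graph.

The degree penalty $\varphi$ is a fixed real function whose increments $\varphi(d+1)-\varphi(d)$ are bounded below. We assume that the limit
$$\theta=\lim_{d\to\infty}\frac{\varphi(d)}{d\log d}\in[0,\infty]$$
exists. With no degree term, or with a geometrically weighted degree term, $\theta=0$. With a negative two-star term, $\theta=\infty$.

Write $\|\mu\|=\sum_{t\ge0}(1+t)|\mu_t|$. For $\mu\ge0$ with $\|\mu\|<\infty$, define
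$$\kappa_t(\lambda)=\max\Big\{1-2\lambda t,\ \frac2{t+2},\ \lambda t-\theta\Big\},\qquad H_\theta(\mu)=\min_{0\le\lambda\le1}\sum_{t\ge0}\mu_t\kappa_t(\lambda).\tag{2}$$
The three entries correspond to base edges, clique edges and spokes. Let $I(\lambda)$ be the set of $t\ge1$ for which the middle entry attains the maximum:
$$t\in I(\lambda)\iff\frac1{2(t+2)}\le\lambda\le\frac1t\Big(\theta+\frac2{t+2}\Big).\tag{3}$$

A *diamond* is $K_4$ with one edge removed. A *tree of cliques* is a union of cliques whose vertex–clique incidence graph is a tree.

### 3.3 Theoretical Properties

All proofs are in Appendix A. We use the following assumptions on a sequence of random or deterministic graphs $G_n$ with $n$ vertices.

1. $\|\mathbf m(G_n)/n-\mu\|\to0$ in probability, where $\|\mu\|<\infty$ and $\mu_t>0$ for some $t\ge1$.
2. Either $\mu_1>0$, or all types are bounded by a constant with probability tending to one.
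3. $\sum_tm_t(G_n)\,|\varphi(t+1)|=o_p(n\log n)$.

Assumption 1 says that the shared-partner distribution has a limit that accounts for almost all edges and triangles. Assumption 2 is used only to match the counts exactly. Assumption 3 follows from Assumption 1 when $\theta<\infty$.

**Theorem 3.1.** *If deterministic graphs $G_n^\star$ satisfy Assumptions 1–3, then*
$$\sum_{G:\ \mathbf m(G)=\mathbf m(G_n^\star)}e^{-\Phi(G)}=n^{(H_\theta(\mu)+o(1))n}.$$

With $\varphi=0$, this counts the graphs that have exactly the observed shared-partner counts. The upper bound must account for vertices of every degree between $1$ and $n$. The same bound identifies the typical graphs.

**Theorem 3.2.** *Let $G_n$ be drawn from (1) and satisfy Assumptions 1–3. Let $\lambda$ attain the minimum in (2), and fix $\varepsilon>0$. Then all but $o_p(n)$ triangles $uvw$ have one of the following properties:*

1. *$d_ud_vd_w>n^{1-\varepsilon}$;*
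2. *the triangle lies in no induced diamond, and its three edges have a common type, which belongs to $I(\lambda)$.*

Thus these models generate only $o_p(n)$ induced diamonds on vertices of bounded degree, whereas a sparse random geometric graph has linearly many. If $\theta=0$, then (3) gives $I(\lambda)\subseteq\{1,2,3,4\}$. In that case, edges with five or more shared partners get almost all their triangles from vertices of polynomially large degree.

Let $t_-$ and $t_+$ be the infimum and supremum of $\{t\ge1:\mu_t>0\}$. Put
$$\theta_c=\frac{t_+}{2(t_-+2)}-\frac2{t_++2},$$
with $\theta_c=\infty$ if $t_+=\infty$.

**Theorem 3.3.** *Let $G_n$ be drawn from (1) and satisfy Assumptions 1–3.*

1. *If $\theta<\theta_c$, the model is degenerate. There is $c>0$ such that, with probability tending to one, some set of $O(n^{3/4})$ vertices meets at least $cn$ triangles.*
2. *If $\theta>\theta_c$ or $\theta=\infty$, the model is non-degenerate. For every $r$, all but $o_p(n)$ vertices have an $r$-neighborhood that is a tree of cliques.*
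3. *In case 2 with $\varphi=0$, the empirical distribution of neighborhoods converges in probability to that of the Poisson tree of cliques. In this tree, each vertex starts an independent $\mathrm{Poisson}(2\mu_t/(t+1))$ number of new copies of $K_{t+2}$, for each $t\ge0$.*

The limit in part 3 is also that of a graph made of independently placed cliques (Bollobás et al., 2011). It plays the role here that the Erdős–Rényi graph plays for dense ERGMs.

## 4 Application to Mass-Preserving ERGMs

### 4.1 Preserving Two Statistics

Yuan et al. (2012) apply their kernel to the edge and triangle counts. Applied work commonly uses edges and GWESP. Both choices fail in the sparse limit.

**Theorem 4.1.** *Let $\psi$ be strictly increasing with $\psi(0)=0$, let $\theta<\infty$, and let*
$$P_n(G)\propto\exp\big[\beta_ne(G)+\beta_n'S_\psi(G)+Q_n(e(G),S_\psi(G))-\Phi(G)\big]$$
*with arbitrary real $\beta_n,\beta_n'$. Suppose that*

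1. *$e(G_n)+S_\psi(G_n)\le Mn$ with probability tending to one, for a constant $M$;*
2. *either $\psi(t)=t/3$, or $Q_n$ changes by $o(n\log n)$ when its second argument changes by at most one, uniformly on $[0,2Mn]^2$.*

*Then, for every $D$, only $o_p(n)$ triangles have all three degrees at most $D$. Hence some set of $o(n)$ vertices meets all but $o_p(n)$ triangles.*

For triangles the kernel term $Q_n$ is unrestricted. With $\varphi=0$, this case is close to the upper-tail results cited in Section 1. For GWESP, the theorem covers the ordinary ERGM with any fixed decay and any coefficients. It also covers quadratic tapering with bounded coefficients.

### 4.2 Preserving the Shared-Partner Distribution

The strongest form of mass preservation takes $F_n$ to be the indicator of the observed counts. Suppose the observed graphs satisfy Assumptions 1 and 3, with $\mu_1>0$. Then $\theta_c=t_+/6-2/(t_++2)$, which is negative for $t_+\le2$ and at least $1/10$ for $t_+\ge3$. Theorem 3.3 gives the following.

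**Corollary 4.2.** *For $\theta=0$, this model is non-degenerate if and only if $\mu_t=0$ for all $t\ge3$. If $\mu$ has infinite support, it is non-degenerate if and only if $\theta=\infty$.*

So mass preservation combined with a two-star penalty does remove degeneracy, and it matches the shared-partner counts exactly. Its samples, however, are locally trees of cliques, whatever the observed network looks like.

## 5 Discussion and Conclusions

We have computed the normalizing constant of sparse shared-partner models and located their degeneracy threshold. A kernel can select the shared-partner distribution. Once that is fixed, degeneracy is decided by the growth of the degree penalty relative to $d\log d$.

Our results are asymptotic and concern the model distribution. They do not describe short Gibbs runs started at the observed graph, such as those of Yuan et al. (2012). We leave open the critical case $\theta=\theta_c<\infty$ and the removal of Assumption 2.

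Some restriction on the degree term is necessary. Requiring every degree to be $5$ and every type to be $2$ admits unions of icosahedra but excludes trees of cliques.

## A Proofs

Given $\mathbf m(G_n)$, the law (1) is proportional to $e^{-\Phi}$. Assumptions 1–3 hold uniformly on some sets of count vectors whose probabilities tend to one. By taking the worst vector in each set, it suffices to prove Theorems 3.2 and 3.3 conditionally on a deterministic sequence $\mathbf m=\mathbf m^{(n)}$ satisfying the assumptions.

Fix such a sequence and a constant $M\ge1$ with $m=\sum_tm_t\le Mn$. Constants may depend on anything except $n$. Put $\eta_J=\sum_{t>J}(1+t)\mu_t$, so that $\eta_J\to0$. At most $(\eta_J+o(1))n$ edges have type above $J$, and at most that many triangles contain such an edge.

For a non-isolated vertex put $\delta_v=\log d_v/\log n$. For a triangle $\tau=uvw$ put
$$\delta_\tau=\delta_u+\delta_v+\delta_w,\qquad\omega_\tau=\max\{0,1-\delta_\tau\},\qquad t_\tau=\max_{e\in\tau}t_e .$$
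Call $\tau$ *irregular* if it lies in an induced diamond, and *regular* otherwise. Define
$$\gamma_\tau=\sum_{e\in\tau}\frac1{t_e+2}+\frac{\mathbf 1\{\tau\text{ irregular}\}}{(t_\tau+3)^3},\qquad\Gamma(G)=\sum_\tau\gamma_\tau\omega_\tau,\qquad\Delta(G)=\sum_{uv\in G}(\delta_u+\delta_v).$$
Note that $\Delta\log n=\sum_vd_v\log d_v$.

Let $V_e$ consist of the endpoints of $e$ and their common neighbors, so that $|V_e|=t_e+2$. The three edges of a regular triangle have the same set $V_e$, because any other vertex adjacent to two of its corners is adjacent to the third.

A *block* is an equivalence class of edges under the relation generated by lying in a common triangle. A *clique block* is a block that forms a complete graph, and we identify it with its vertex set. An edge of type $0$ is a clique block.

### A.1 Theorem 3.1

A *scheme* declares some edges *closed* and assigns to each of them a triangle containing it. We require a linear order of all edges in which each closed edge follows the other two edges of its triangle. The *value* of the scheme is the sum, over closed edges, of $\omega_\tau$ for the assigned triangle $\tau$.

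**Lemma A.1.** *Every graph $G$ has a scheme of value at least $\Gamma(G)$.*

*Proof.* Process the vertices in uniformly random order. At the turn of $w$, first list the unlisted edges at $w$, in the order of their other endpoints. Then list the unlisted edges between neighbors of $w$. Each edge $e$ is listed at the turn of the first vertex of $V_e$.

If that vertex is a common neighbor $w$ of $e=uv$, then $e$ follows $wu$ and $wv$. Close $e$ with the triangle $uvw$. For each pair $(e,w)$ this has probability $1/(t_e+2)$.

For each irregular triangle, fix a labeling $\tau=buv$ and a vertex $a\ne b$ adjacent to $u$ and $v$ but not to $b$. Put $e=bv$, so that $a\notin V_e$. With probability at least $(t_\tau+3)^{-3}$, the first three vertices of $V_e\cup\{a\}$ are $a,b,u$, in that order. In that event $uv$ is listed by the end of the turn of $a$, the edge $e$ is listed at the turn of $b$, and $bu$ precedes $e$. Close $e$ with $\tau$.

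No edge is closed twice. Under the second rule, the first vertex of $V_e$ is an endpoint of $e$, and the second vertex of $V_e$ determines $\tau$. The expected value of the scheme is therefore at least $\Gamma(G)$. ∎

**Lemma A.2.** *Uniformly for $m\le Mn$,*
$$\sum_{G:\ e(G)=m}n^{\Delta(G)+\Gamma(G)}\le n^me^{O(n)}.$$

*Proof.* Fix a degree sequence and give each vertex $v$ a set of $d_v$ labeled half-edges. Build a random matching of half-edges as follows, aborting if a step is impossible.

1. Choose a uniformly random subset of the half-edges, of size $2f$ say, and a uniformly random perfect matching of it.
2. Choose a uniformly random multiset of $m-f$ half-edges, and list it in a fixed order as $h_1,\dots,h_{m-f}$. For each $i$, choose a uniformly random half-edge $h_i'$ at the same vertex as $h_i$.
3. Repeatedly take the least unused $i$ for which $h_i$ and $h_i'$ are both matched, to half-edges at $u$ and $v$ say. Match a uniformly random half-edge at $u$ with a uniformly random half-edge at $v$.

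Let $G$ have this degree sequence. Take the scheme of Lemma A.1, and leave unclosed any edge whose assigned triangle has $\omega_\tau=0$. Fix one of the $\prod_vd_v!$ matchings that represent $G$.

The following choices produce this matching. Step 1 creates exactly the edges that are not closed. For each closed edge $uv$ with triangle $uvw$, step 2 selects the half-edges at $w$ of $wu$ and $wv$. Step 3 then selects the half-edges of $uv$. Step 3 never stalls, because the earliest missing closed edge always has both other edges of its triangle present.

There are at most $2^{3m}$ multisets in step 2. So these choices have probability at least
$$2^{-2m}(2Mn)^{-f}\,2^{-3m}\prod_{\text{closed}}\frac1{d_ud_vd_w}\ \ge\ (64M)^{-m}\,n^{\Gamma(G)-m}.$$
Summed over all matchings of all such $G$, these probabilities total at most one. Finally, $\prod_vd_v!\ge e^{-2m}n^{\Delta(G)}$, and there are at most $2^{2m+n}$ degree sequences. ∎

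Suppose for now that $\theta<\infty$, and fix $\lambda\in[0,1]$. For $t\ge1$ and a triangle $\tau=uvw$, put
$$\sigma_t=\frac{1-\kappa_t(\lambda)}t=\min\Big\{2\lambda,\ \frac1{t+2},\ \frac{1+\theta}t-\lambda\Big\},$$
$$\sigma(\tau)=\sum_{e\in\tau}\sigma_{t_e},\qquad\alpha_{\tau,w}=(1+\theta)\Big(\frac1{t_{wu}}+\frac1{t_{wv}}\Big).$$
These definitions give
$$\gamma_\tau\ge\sigma(\tau),\qquad\alpha_{\tau,w}-\sigma(\tau)\ge2\lambda-\sigma_{t_{uv}}\ge0.\tag{4}$$
Let $\Delta_0$ be the part of $\Delta$ that comes from edges of type $0$. By (4), every term of
$$\Lambda(G)=\Delta_0+\sum_\tau\Big[\omega_\tau(\gamma_\tau-\sigma(\tau))+\sum_{w\in\tau}\delta_w(\alpha_{\tau,w}-\sigma(\tau))\Big]$$
is nonnegative.

**Lemma A.3.** *If $\theta<\infty$, then*
$$\sum_{G:\ \mathbf m(G)=\mathbf m}e^{-\Phi(G)}\,n^{\Lambda(G)/3}\le n^{\,n\sum_t\mu_t\kappa_t(\lambda)+o(n)}.$$
*If $\theta=\infty$, the same bound holds with $\kappa_t$ and $\Lambda$ defined using any finite $\theta'\ge0$ in place of $\theta$.*

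*Proof.* Divide the term $\delta_u+\delta_v$ of each edge of positive type equally among its triangles. This gives
$$(1+\theta)\Delta+\Gamma=(1+\theta)\Delta_0+\sum_\tau\Big[\omega_\tau\gamma_\tau+\sum_{w\in\tau}\delta_w\alpha_{\tau,w}\Big].$$
Each bracket is nonnegative, and its four weights sum to $\omega_\tau+\delta_\tau\in[1,3]$. Dividing each bracket by that sum and using (4), we obtain
$$(1+\theta)\Delta+\Gamma\ \ge\ \sum_\tau\sigma(\tau)+\frac\Lambda3\ =\ m-\sum_tm_t\kappa_t(\lambda)+\frac\Lambda3 .$$

For every $\varepsilon>0$ we have $\varphi(d)\ge(\theta-\varepsilon)d\log d-C_\varepsilon$. Since $\Delta\le2m$, this gives $e^{-\Phi}\le n^{-\theta\Delta+o(n)}$ uniformly in $G$. Now apply Lemma A.2 and Assumption 1, noting that $0\le\kappa_t\le1+t$. When $\theta=\infty$, the bound on $e^{-\Phi}$ holds for every finite $\theta'$. ∎

**Lemma A.4.** *Fix positive integers $J,s,a,L$.*

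1. *Suppose $\sum_{t\le J}q_t\binom{t+2}2\le Mn$. On any set of at least $n/2$ vertices there are at least $n^{\sum_t(t+1)q_t}e^{-O(n)}$ graphs of bounded degree whose blocks are $q_t$ copies of $K_{t+2}$, for $0\le t\le J$.*
2. *Let $N$ be a multiple of $a$. On $2LN+sL^2\le n$ vertices there are at least $n^{aL^2N}e^{-O(n)}$ graphs consisting of $aL^2N$ base edges of type $s$ and $2sL^2N$ spokes of type $a$. If $\theta<\infty$, each has $\Phi\le\theta\cdot2sL^2N\log n+o(n\log n)$.*

*Proof.* (1) Add the cliques one at a time, on vertices of current degree at most $8M$ that are pairwise at distance at least three. This creates no triangle outside the new clique. Degrees stay bounded, and at most $n/4$ vertices have degree above $8M$. So each vertex can be chosen in at least $n/5$ ways. Each graph arises at most $\prod_tq_t!\,((t+2)!)^{q_t}$ times.

(2) Take disjoint sets $A_1,\dots,A_L,A_1',\dots,A_L'$ of size $N$. For each pair $(i,j)$, put an $a$-regular bipartite graph between $A_i$ and $A_j'$, and join $s$ new hubs to all of $A_i\cup A_j'$. The shared partners of a base edge are its $s$ hubs. The shared partners of a spoke are the $a$ neighbors of its non-hub endpoint in that bipartite graph.

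To count the bipartite graphs, split each side into $a$ equal parts and choose a perfect matching between each pair of opposite parts. This gives $((N/a)!)^{a^2L^2}$ graphs in all. The bound on $\Phi$ holds because only the hubs have unbounded degree. ∎

*Proof of Theorem 3.1.* The upper bound is Lemma A.3. For $\theta=\infty$, take $\lambda=1/2$ and let $\theta'\to\infty$. By dominated convergence, $\sum_t\mu_t\kappa_t$ then tends to $\sum_t2\mu_t/(t+2)=H_\infty(\mu)$.

For the lower bound, fix $\varepsilon\in(0,1)$. If $\mu_1>0$, choose $J\ge1$ with $\eta_J\le\varepsilon\min\{1,\mu_1\}/10$. Otherwise let $J$ bound the types. Put $\nu_t=(1-\varepsilon)\mu_t$ for $t\le J$, and $\nu_t=0$ for $t>J$.

*Dividing the edges.* Consider the linear program
$$\max\ \nu_0+\sum_{t=1}^J\Big(x_t+\frac{2y_t}{t+2}-\theta z_t\Big)\quad\text{subject to}\quad x,y,z\ge0,\quad x_t+y_t+z_t=\nu_t,\quad\sum_ttz_t=2\sum_ttx_t .$$
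Dualizing the last constraint shows that its value is $\min_{\lambda\in\mathbb R}\sum_t\nu_t\kappa_t(\lambda)$. This equals $H_\theta(\nu)$, because $\kappa_t(\lambda)\ge\kappa_t(0)$ for $\lambda<0$ and $\kappa_t$ is nondecreasing for $\lambda\ge1/6$. Take an optimal solution. If $\theta=\infty$, take $x=z=0$. Put $y_0=\nu_0$.

*Cones.* Put $\rho_{sa}=sx_s\cdot az_a/\sum_ttz_t$, or $0$ if the denominator vanishes. For each pair with $\rho_{sa}>0$, apply Lemma A.4(2) on its own vertex set. Take $N$ to be the largest multiple of $(J+2)!$ not exceeding $\rho_{sa}n/(saL^2)$. For a large constant $L$, these graphs occupy at most $n/4$ vertices in total. Together they have $x_tn+O(1)$ base edges and $z_tn+O(1)$ spokes of each type $t$.

*Matching the counts exactly.* Let $\mathbf r$ be $\mathbf m$ minus the counts of the cones. Then $\mathbf r\ge0$ for large $n$, and $r_t=(y_t+\varepsilon\mu_t+o(1))n$ for $t\le J$. We write
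$$\mathbf r=\mathbf m(R)+\sum_{t\le J}q_t\,\mathbf m(K_{t+2}),$$
where the graph $R$ has at most $n/4$ vertices, $\Phi(R)=o(n\log n)$, and $q_t\binom{t+2}2\ge y_tn-o(n)$.

Suppose first that $\mu_1>0$. A book with $t$ pages has one edge of type $t$ and $2t$ edges of type $1$. Let $R$ be a disjoint union of books. It has $r_t$ books with $t$ pages for each $t>J$, and $r_t\bmod\binom{t+2}2$ such books for $2\le t\le J$. By the choice of $J$, it uses at most $n/4$ vertices and at most $\varepsilon\mu_1n/2$ edges of type $1$. Assumption 3 bounds $\Phi(R)$. The remaining number of edges of type $1$ is divisible by three, since $\sum_ttm_t$ is divisible by three for every graph.

Suppose instead that the types are bounded by $J$. By Dickson's lemma, every subset of $\mathbb N^{J+1}$ has finitely many minimal elements. Apply this to the count vectors of finite graphs in each residue class modulo $(J+2)!$. We obtain a graph $R$ of bounded size with $\mathbf m(R)\le\mathbf m$ and $\mathbf m(R)\equiv\mathbf m$. The cones use only types with $\mu_t>0$, and their counts are multiples of $(J+2)!$. So $\mathbf r-\mathbf m(R)$ is nonnegative for large $n$, and its entries are multiples of $(J+2)!$.

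*Counting.* Place the cliques on the remaining vertices using Lemma A.4(1). All the resulting graphs have count vector $\mathbf m$, and their total weight is at least $n^{(H_\theta(\nu)-o(1))n}$. Since $|H_\theta(\nu)-H_\theta(\mu)|\le\|\nu-\mu\|$, letting $\varepsilon\to0$ finishes the proof. ∎

### A.2 Theorem 3.2

Fix $J$ and a minimizer $\lambda$ in (2). Let $X$ be the sum of $\omega_\tau$ over triangles with $t_\tau\le J$ that are irregular or have an edge with type in $\operatorname{supp}\mu\setminus I(\lambda)$. Let $Y$ be $\Delta_0$ plus the sum of $\delta_\tau$ over triangles with $t_\tau\le J$ whose three types lie in $\operatorname{supp}\mu$.

**Lemma A.5.** *We have $X=o_p(n)$. If $\theta>\theta_c$ or $\theta=\infty$, then also $Y=o_p(n)$.*

*Proof.* Let $\theta<\infty$. For any minimizer, Lemma A.3, Theorem 3.1 and Markov's inequality give
$$P(\Lambda>\varepsilon n)\le n^{-\varepsilon n/3+o(n)}.$$
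Every triangle counted by $X$ has $\gamma_\tau-\sigma(\tau)\ge c$, for a constant $c>0$. Hence $\Lambda\ge cX$.

If $\theta>\theta_c$, choose $\lambda\le1$ with
$$\frac1{2(t_-+2)}<\lambda<\frac1{t_+}\Big(\theta+\frac2{t_++2}\Big).$$
By (3), $\kappa_t(\lambda)=2/(t+2)$ on the support of $\mu$, so this $\lambda$ is a minimizer. By (4), every triangle counted by $Y$ has $\alpha_{\tau,w}-\sigma(\tau)\ge2\lambda-1/(t_-+2)>0$. Hence $\Lambda\ge cY$.

Now let $\theta=\infty$. Every minimizer has all positive types of the support in $I(\lambda)$, so $X$ counts only irregular triangles. Apply Lemma A.3 with $\lambda=1/2$ and $\theta'\ge J$. Then $\sigma_t=1/(t+2)$ for $t\le J$, and $\alpha_{\tau,w}-\sigma(\tau)\ge1$ when $t_\tau\le J$. So $\Lambda\ge(J+3)^{-3}(X+Y)$ for every such $\theta'$. Given $\varepsilon$, choose $\theta'$ so large that $\sum_t\mu_t\kappa_t\le H_\infty(\mu)+\varepsilon/6$. Then $P(\Lambda>\varepsilon n)\to0$. ∎

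*Proof of Theorem 3.2.* A triangle with $d_ud_vd_w\le n^{1-\varepsilon}$ has $\omega_\tau\ge\varepsilon$. Only $o(n)$ triangles have a type outside $\operatorname{supp}\mu$. So the number of exceptions is at most $X/\varepsilon+(\eta_J+o(1))n$. Apply Lemma A.5 and let $J\to\infty$. ∎

### A.3 Theorem 3.3

Let $\mathcal E$ be the event that at most $n/10$ edges meet a vertex of degree above $n^{1/4}$.

**Lemma A.6.** *For fixed $\ell$ and distinct vertex sets $B_1,\dots,B_\ell$ of bounded size,*
$$P(\mathcal E,\ B_1,\dots,B_\ell\text{ are clique blocks})\le C\prod_in^{1-|B_i|}.$$

*Proof.* Take a graph in this event and delete the edges of the $B_i$. No other edge changes type.

At least $0.65n$ vertices have degree at most $8M$ and no neighbor of degree above $n^{1/4}$. Each of these has $O(n^{1/4})$ vertices within distance two. So we can list $k=\sum_i|B_i|$ of them, pairwise at distance at least three, in at least $(n/2)^k$ ways. Place disjoint cliques of sizes $|B_i|$ on the listed vertices.

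The new cliques are blocks, so $\mathbf m$ is restored. The penalty $\Phi$ has increased by at most a constant, because the increments of $\varphi$ are bounded below and the new edges lie at vertices of bounded degree. The new graph and the list determine the old graph. Each new graph admits $O(n^\ell)$ lists, since it has at most $Mn$ blocks. Comparing total weights proves the bound. ∎

*Proof of Theorem 3.3, part 1.* If $\theta<\theta_c$, then by (3) no $I(\lambda)$ contains all positive types in the support. Take a minimizer $\lambda$ and a type $t\ge1$ with $\mu_t>0$ and $t\notin I(\lambda)$. At least $tm_t/3$ triangles have an edge of this type. By Theorem 3.2 with $\varepsilon=1/4$, all but $o_p(n)$ of them contain a vertex of degree above $n^{1/4}$. There are at most $2Mn^{3/4}$ such vertices.

*Part 2.* Lemma A.5, with $J\to\infty$, gives $\Delta_0+\sum_\tau\delta_\tau=o_p(n)$. Hence $\Delta=o_p(n)$ and $P(\mathcal E)\to1$. Also, all but $o_p(n)$ triangles have $\delta_\tau\le1/2$. By Theorem 3.2, only $o_p(n)$ triangles are irregular.

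Let $e=uv$ be an edge outside the clique blocks. We claim that $V_e=V_f$ for some edge $f$ of an irregular triangle. If $e$ lies in an irregular triangle, take $f=e$. Otherwise $V_e$ is a clique, and $V_{uw}=V_e$ for every $w\in V_e\setminus\{u\}$. Since this clique is not a block, one of its edges $ww'$ has $V_{ww'}\ne V_e$. Then $uww'$ is irregular, and we take $f=uw$.

Each $f$ accounts for at most $\binom{J+2}2$ edges $e$ of type at most $J$. Call a clique block *small* if it has at most $J+2$ vertices. It follows that at most $\eta_Jn+o_p(n)$ edges, and at most that many triangles, lie outside small blocks.

Let $N_v$ be the number of small blocks containing $v$. Distinct clique blocks share at most one vertex, so Lemma A.6 with $\ell=2$ gives $E[\mathbf 1_{\mathcal E}\sum_vN_v^2]=O(n)$. By Cauchy–Schwarz, any $k_n=o(n)$ vertices meet at most $(k_n\sum_vN_v^2)^{1/2}=o_p(n)$ small blocks. Letting $J\to\infty$ proves non-degeneracy.

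If small blocks $B_1,\dots,B_\ell$ form a cycle in the vertex–block incidence graph, their union has at most $\sum_i|B_i|-\ell$ vertices. By Lemma A.6, the expected number of such cycles on $\mathcal E$ is $O(1)$ for each $\ell$.

Now let $J$ tend to infinity slowly with $n$. Let $W$ be the set of vertices that lie on an edge outside the small blocks, or on a cycle of at most $2r+1$ small blocks. Then $|W|=o_p(n)$. Applying non-degeneracy $r$ times shows that $o_p(n)$ vertices are within distance $r$ of $W$.

For any other vertex, the incidence graph of its $r$-neighborhood has radius at most $2r+1$. If it contained a cycle, it would contain one with at most $2r+1$ blocks, which is excluded. So the neighborhood is a tree of cliques.

*Part 3.* Here $\theta_c<0$, which forces $t_+\le3$. Let $q_t$ be the number of blocks $K_{t+2}$ for $t\le3$, and let $R$ consist of all other edges. By part 2, $|R|=o_p(n)$ and $q_t/n\to\mu_t/\binom{t+2}2$ in probability.

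Given $R$ and $(q_t)$, the graph is uniform among those with these data. Its law is therefore obtained by adding to $R$ independent, uniformly placed cliques, $q_t$ of each size $t+2$, and conditioning on their being distinct blocks with no edge in $R$.

This event has probability $e^{-o(n)}$. To see this, place the cliques in turn. Require each to avoid the vertices of $R$ and those of current degree above $\log n$, and to have its vertices pairwise at distance at least three. Each placement succeeds with probability $1-o(1)$.

Count the vertices whose $r$-neighborhood, labeled with its degrees, has a given form. Changing one edge alters this count by $O(1)$, so $R$ contributes $o(n)$. By the bounded differences inequality, the count for independent cliques deviates from its mean by $\varepsilon n$ with probability $e^{-\Omega(n)}$. This bound survives the conditioning. Finally, exploring the independent cliques outward from one vertex gives the stated Poisson tree in the limit, since $(t+2)q_t/n\to2\mu_t/(t+1)$. ∎

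### A.4 Theorem 4.1

*Proof.* Fix $D$ and $\varepsilon>0$, and assume $M\ge1$. Write $S=S_\psi$, and write the weight of a graph as $w(e,S)e^{-\Phi}$. Call a graph *bad* if $e+S\le Mn$ and at least $\varepsilon n$ of its triangles have all degrees at most $D$.

A bad graph has $\Gamma\ge cn$, where $c=c(\varepsilon,D)>0$, and it has $\Phi\ge-O(n)$. Among bad graphs with $m$ edges, let $G$ maximize $w$. By Lemma A.2, their total weight is at most
$$w(m,S(G))\,n^{m-cn}e^{O(n)}.\tag{5}$$

The graph $G$ has at least $\varepsilon n/D$ edges of type at most $D$. Hence there are constants $s$ and $\xi>0$ with
$$S(G)\le(1-\xi)\psi(s)m .$$
If $\psi$ is unbounded, this holds because $S(G)/m\le MD/\varepsilon$. If $\psi$ is bounded, it holds because $S(G)/m$ stays a fixed distance below $\sup\psi$.

Choose $a\ge s$ with $2sM(1+\theta)/a\le c/2$, and choose $L\ge8M$. Apply Lemma A.4(2) with the largest multiple $N$ of $a$ for which the cones have statistic at most $S(G)$. Their statistic is then $S(G)-O(1)$. Each of their edges contributes at least $\psi(s)$, so they have at most $(1-\xi)m$ edges. They use at most $n/4+O(1)$ vertices and have at most $2sm/a$ spokes.

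Add $O(1)$ disjoint triangles to obtain a value $S'$ with
$$|S'-S(G)|\le3\psi(1),\qquad\beta_n'(S'-S(G))\ge0 .$$
When $\psi(t)=t/3$, we can take $S'=S(G)$. In either case $w(m,S')\ge w(m,S(G))\,n^{-o(n)}$.

Complete the graph to $m$ edges with edges of type $0$ on the unused vertices, using Lemma A.4(1). The resulting graphs have total weight at least
$$w(m,S(G))\,n^{m-cn/2-o(n)}.$$
Comparing with (5) and summing over $m\le Mn$ shows that the probability of a bad graph tends to zero.

For the last assertion, let $D$ tend to infinity slowly and take the at most $2Mn/D$ vertices of degree above $D$. ∎
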